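# The generalized primal affine scaling algorithm without nondegeneracy: optimal accumulation points and convergent dual estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized primal affine scaling algorithm of Cunha, Pinto, Oliveira and da Cruz Neto, which scales by the power $r\ge1$ of the iterate and performs an exact line search on a uniformly bounded interval. We assume a differentiable convex cost, linear constraints of full rank, an interior starting point and a bounded starting level set. With no nondegeneracy assumption, we prove that every accumulation point is optimal and that the dual estimates converge. Their limit is a center of the dual optimal face which depends only on the problem and on $r$: a power center for $r>1$ and the lexicographic center for $r=1$. We also prove that the whole primal sequence converges for all such problems with a locally $\nu$-Hölder gradient if and only if $r<2$ and $\nu>1/3$.

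*Keywords:* Interior Point Algorithms; Affine Scaling Algorithms; Convex Programming; Degeneracy; Dual Convergence

## 1 Introduction

Our subject is the affine scaling method [1] for linearly constrained convex programs. Cunha, Pinto, Oliveira and da Cruz Neto [2] introduced a family of such methods, called GPAS, indexed by a power $r\ge1$. It contains the multiplicative direction [3, 4] for $r=1$ and the classical direction for $r=2$. Their main theorem [2, Theorem 2.12] states that, on *nondegenerate* problems, all accumulation points are optimal. They list the removal of this assumption as an open problem.

A nondegeneracy condition also appears in the earlier theorem of Gonzaga and Carlos [5] for $r=2$. It appears again in the later work of Tseng, Bomze and Schachinger [6] and of Bomze, Mertikopoulos, Schachinger and Staudigl [7], which covers nonconvex costs and gives rates for quadratic ones.

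Degeneracy is best understood for linear programs. There the iterates converge [8], and the dual estimates tend to the analytic center of the dual optimal face for step fractions up to $2/3$ [9]. Longer steps can destroy dual convergence [10] and even optimality [11]. For power variants with $r>1$, convergence to a power center is proved in [12, 13], again with restricted step fractions.

For degenerate convex costs, the closest result we know is that of Qian, Liao and Sun [14]. They obtain optimal accumulation points for the classical direction, in the semidefinite setting, with a step rule of their own. Continuous trajectories are treated in [15]. For Bregman proximal methods, dual convergence is known for averaged multipliers [16] and for linear programs [17]. The lexicographic center is the centroid arising from exponential penalties [18]. Convergence of the iterates of the entropic Bregman gradient method, which uses a different update, was recently studied in [19].

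We keep the algorithm and the other assumptions of [2], and obtain two results.

* **Theorem 2.7** removes nondegeneracy for every $r\ge1$ and all values of the safety factors $\beta>0$, $\delta\in(0,1)$. It adds that the dual estimates themselves, without averaging, converge to an explicit center. It needs neither strict complementarity nor a Lipschitz gradient.
* **Theorem 3.6** determines, in terms of $r$ and the Hölder exponent of the gradient, exactly when convergence of the whole primal sequence is guaranteed.

The condition $\beta>0$ is what separates GPAS from the examples in [10, 11]. For $r>1$ it makes the relative steps tend to zero. For $r=1$ they need not tend to zero, and we use instead an induction on the dimension.

Section 2 recalls the algorithm and proves the main theorem. Section 3 treats the whole primal sequence. Section 4 gives conclusions and open questions.

## 2 Generalized Primal Affine Scaling Method without Nondegeneracy

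### 2.1 Introduction

The problem is

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax=b,\ x\ge0,
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, hence $C^1$, and $A$ is $m\times n$. We allow $m=0$. We write $X=\operatorname{diag}(x)$ and $e=(1,\dots,1)^T$. The letters $C$ and $\kappa$ denote positive constants, independent of $k$, which may change from line to line.

**Algorithm GPAS** [2]. Given $r\ge1$, $\beta>0$, $\delta\in(0,1)$ and $x^0$, compute for $k=0,1,\dots$

$$
\begin{aligned}
y^k&=(AX_k^rA^T)^{-1}AX_k^r\nabla f(x^k),& s^k&=\nabla f(x^k)-A^Ty^k,& d^k&=X_k^rs^k,\\
\mu_k&=\max\{0,\max_i d^k_i/x^k_i\},& \alpha_k&=\delta/(\beta+\mu_k),\\
t_k&\in\arg\min_{t\in[0,\alpha_k]}f(x^k-td^k),& x^{k+1}&=x^k-t_kd^k.
\end{aligned}
$$

We work under the following hypotheses.

**Assumption 1:** $A$ has rank $m$.

**Assumption 2:** $Ax^0=b$ and $x^0>0$.

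**Assumption 3:** The set $\{x\ge0: Ax=b,\ f(x)\le f(x^0)\}$ is bounded.

The iterates are feasible, $f(x^k)$ is nonincreasing, and

$$
t_k\le\delta/\beta,\qquad x^{k+1}\ge(1-\delta)x^k. \tag{1}
$$

As in [2], we use the following result of Mangasarian [20].

**(M)** *The gradient of a differentiable convex function takes the same value at all of its minimizers over a convex set.*

To describe the dual limit, let $L\subseteq\mathbb R^n$ be a subspace, $c\in\mathbb R^n$ and $x^0>0$, and consider

$$
\text{(LP)}\qquad \text{minimize } c^Tx\quad\text{subject to } x\in x^0+L,\ x\ge0.
$$

A feasible $\bar x$ is optimal if and only if

$$
D^*=\{s\in c+L^\perp:\ s\ge0,\ s^T\bar x=0\}
$$

is nonempty. This set, the *dual optimal face*, is then the same for all optimal $\bar x$. Put $N=\{i: s_i>0\text{ for some }s\in D^*\}$. The **$r$-center** of $D^*$ is defined as follows.

* For $r>1$, it maximizes $\sum_{i\in N}\psi_r(s_i)$ over $\{s\in D^*:s_N>0\}$, where $\psi_r'(\xi)=\xi^{-1/(r-1)}$. For $r=2$ this is the analytic center.
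* For $r=1$, it is the point of $D^*$ whose components, sorted in increasing order, form the lexicographically largest vector.

Existence and uniqueness will follow from the proofs below.

By (M), $\nabla f$ has a constant value $c^*$ on the solution set of (P). The dual optimal face of (P) is that of (LP) with $L=\ker A$ and $c=c^*$. It is the set of Lagrange multipliers of the constraints $x\ge0$.

### 2.2 Convergence for a Linear Cost with Vanishing Errors

For $w>0$ and $W=\operatorname{diag}(w)$, let $S(w)c$ be the unique $s\in c+L^\perp$ with $Ws\in L$. It is linear in $c$ and minimizes $s^TWs$ over $c+L^\perp$.

The first lemma is known. Part (a) is due to Dikin (see [21]) and part (b) goes back to [8]. We include a short proof.

**Lemma 2.1** *For all $w>0$, the vector $s=S(w)c$ satisfies:*

(a) *$\|s\|_\infty\le C\|c\|_\infty$, with $C$ depending only on $L$;*

(b) *$\|Ws\|_1\le C\,s^TWs$, with $C$ depending only on $L$ and $c$.*

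*Proof.* Call $g\in L$ elementary if $\|g\|_1=1$ and its support is minimal among nonzero vectors of $L$. There are finitely many such vectors. By the conformal decomposition theorem [22], $d=Ws\in L$ is a sum $\sum_j\lambda_jg^j$ with $\lambda_j>0$, $g^j$ elementary, and $g^j_id_i>0$ whenever $g^j_i\ne0$. Since $d$ and $s$ have the same signs,

$$
\|d\|_1=\sum_j\lambda_j,\qquad c^Tg^j=s^Tg^j=\sum_i|s_i||g^j_i|>0 .
$$

If $s_i\neq0$, some $g^j_i$ is nonzero, and $|s_i|\le\|c\|_\infty/|g_i^j|$. This gives (a). If $\kappa$ is the least positive value of $c^Tg$ over elementary $g$, then $s^TWs=c^Td\ge\kappa\|d\|_1$. This gives (b). □

We call a bounded sequence $\{x^k\}\subset\mathbb R^n_{++}$ **admissible for $(L,c)$** if there are $\theta\in(0,1)$, vectors $c^k\to c$, and bounded steps $t_k\ge0$ with $\sum_kt_k=\infty$, such that

$$
s^k=S\big((x^k)^r\big)c^k,\qquad x^{k+1}=x^k-t_kX_k^rs^k,\qquad x^{k+1}\ge\theta x^k. \tag{2}
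$$

Powers of vectors are taken componentwise. No rate is assumed for $c^k\to c$. For such a sequence, put

$$
\tau_k=\sum_{j<k}t_j,\qquad \tilde s^k=S\big((x^k)^r\big)c,\qquad R_k=(\tilde s^k)^TX_k^r\tilde s^k=\min_{s\in c+L^\perp}s^TX_k^rs. \tag{3}
$$

By Lemma 2.1(a), $\{s^k\}$ and $\{\tilde s^k\}$ are bounded and $s^k-\tilde s^k\to0$.

If $c\in L^\perp$, then $s^k\to0$, every feasible point is optimal, and $D^*=\{0\}$ because $x^0>0$. Propositions 2.3 and 2.4 below are then immediate. In their proofs we may therefore suppose $c\notin L^\perp$, so that $R_k>0$.

**Lemma 2.2** *Let $\{x^k\}$ be admissible and $c\notin L^\perp$. Then $c^Tx^k$ has a limit $\ell$, and $G_k=c^Tx^k-\ell$ satisfies, for large $k$:*

(a) $G_{k+1}\le G_k-\tfrac12t_kR_k$;

(b) $0<R_k\le CG_k$ *and* $G_k^r\le CR_k$.

*Moreover, $X_ks^k\to0$.*

*Proof.* Since $X_k^rs^k\in L$, Lemma 2.1(b) gives

$$
c^TX_k^rs^k=(\tilde s^k)^TX_k^rs^k=R_k+(X_k^r\tilde s^k)^T(s^k-\tilde s^k)=(1+o(1))R_k .
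$$

Hence the bounded sequence $c^Tx^k$ is eventually nonincreasing, and (a) holds.

By (2), $x_i^{k+1}/x_i^k\ge\max\{\theta,1-Ct_k\}\ge \exp(-C't_k)$ for some $C'>0$. With $\omega=rC'$, the minimum in (3) gives $R_j\ge \exp(-\omega(\tau_j-\tau_k))R_k$ for $j\ge k$. Summing (a) and using $\tau_j\to\infty$, we get

$$
G_k\ge\frac12\sum_{j\ge k}t_jR_j\ge\frac{R_k}2\int_0^\infty \exp(-\omega\tau)\,d\tau=\frac{R_k}{2\omega}.
$$

In particular $R_k\to0$. The boundedness of $\tilde s^k$ and Lemma 2.1(b) give $(x_i^k|\tilde s_i^k|)^r\le C(x_i^k)^r|\tilde s_i^k|\le CR_k$. Thus $\|X_k\tilde s^k\|_1\le CR_k^{1/r}$, and $X_ks^k\to0$.

Finally, $x^k$ is a convex combination of the vertices of the feasible set plus a nonnegative vector. The vertex $a^k$ of largest weight satisfies $0\le a^k\le Cx^k$, where $C$ is the number of vertices. Therefore

$$
|c^Tx^k-c^Ta^k|=|(\tilde s^k)^T(x^k-a^k)|\le C\|X_k\tilde s^k\|_1\le CR_k^{1/r}.
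$$

So $c^Ta^k\to\ell$. This sequence takes finitely many values, hence it equals $\ell$ for large $k$. The last inequality of (b) follows. □

We begin with $r>1$. The averaging in (4) below is the device used in [15, 16]. Lemma 2.2 allows us to pass from the averages to $s^k$ itself.

**Proposition 2.3** *Let $r>1$ and let $\{x^k\}$ be admissible for $(L,c)$. Then:*

(a) *every accumulation point of $\{x^k\}$ solves (LP);*

(b) *$\{s^k\}$ converges to the $r$-center of $D^*$.*

*Proof.* Both sequences are bounded, $X_ks^k\to0$ and $r>1$. Hence $X_k^{r-1}s^k\to0$, and

$$
(x_i^{k+1})^{1-r}=(x_i^k)^{1-r}\big(1-t_k(x_i^k)^{r-1}s_i^k\big)^{1-r}=(x_i^k)^{1-r}+(r-1)t_k\big(s_i^k+o(1)\big).
$$

Summation gives

$$
z^k:=\frac{(x^k)^{1-r}}{(r-1)\tau_k}=\frac1{\tau_k}\sum_{j<k}t_js^j+o(1). \tag{4}
$$

So $\{z^k\}$ is bounded, and its accumulation points are nonnegative vectors of $c+L^\perp$. If $(x^k,z^k)\to(\bar x,z)$ along a subsequence, then $z_i=0$ whenever $\bar x_i>0$. Thus $\bar x$ is optimal and $z\in D^*$. This proves (a), and shows that all accumulation points of $\{z^k\}$ lie in $D^*$.

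We turn to (b). For $s\in D^*$ we have $s^Tx^k=s^T(x^k-\bar x)=G_k$. Consequently $x_i^k\le CG_k$ for $i\in N$, and (3) gives $R_k\le CG_k^r$.

By Lemma 2.2, $G_{k+1}\le G_k-\kappa t_kG_k^r$. The convexity of $G\mapsto G^{1-r}$ yields $G_{k+1}^{1-r}\ge G_k^{1-r}+(r-1)\kappa t_k$. Hence $\tau_kG_k^{r-1}$ is bounded, and so $\liminf_k z_i^k>0$ for $i\in N$.

For $i\notin N$ we have $z_i^k\to0$. Therefore

$$
\Big(\frac{G_k}{x_i^k}\Big)^{r-1}=(r-1)\tau_kG_k^{r-1}z_i^k\to0,\qquad(\tilde s_i^k)^2\le\frac{R_k}{(x_i^k)^r}\le C\Big(\frac{G_k}{x_i^k}\Big)^r\to0 .
$$

Thus $s_i^k\to0$ for $i\notin N$.

Now let $(z^k,s^k)\to(z,\hat s)$ along a subsequence, so that $z_N>0$. Let $h\in L^\perp$ vanish outside $N$. Since $\bar x_N=0$, we have $h^Tx^k=h^T(x^k-\bar x)=0$. Also $h^TX_k^rs^k=0$. Substitute $x_i^k=((r-1)\tau_kz_i^k)^{-1/(r-1)}$ in these two identities, cancel the common factor, and pass to the limit:

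$$
\sum_{i\in N}h_iz_i^{-1/(r-1)}=0,\qquad\sum_{i\in N}h_iz_i^{-r/(r-1)}\hat s_i=0. \tag{5}
$$

The difference of any two points of $D^*$ is such an $h$. So the first equation says that $z$ is the unique maximizer of the strictly concave function defining the $r$-center. Taking $h=\hat s-z$ and subtracting the two equations, we obtain $\sum_{i\in N}z_i^{-r/(r-1)}(\hat s_i-z_i)^2=0$. Hence $\hat s=z$. □

For $r=1$ the expansion leading to (4) fails. We show instead that the smallest variables, once normalized, form an admissible sequence of lower dimension. The reduction of a degenerate face to a homogeneous problem is familiar from linear programming; see [9].

**Proposition 2.4** *Both conclusions of Proposition 2.3 hold for $r=1$.*

*Proof.* We use induction on $\dim L$, for all $n$ at once. If $\dim L=0$, then $c\in L^\perp$ and there is nothing to prove. Let $c\notin L^\perp$. By Lemma 2.2, there is a fixed $\kappa>0$ such that, for large $k$,

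$$
0<G_{k+1}\le(1-\kappa t_k)G_k,\qquad(\tilde s_i^k)^2\le CG_k/x_i^k. \tag{6}
$$

*Step 1: separation of the variables.* Let $J=\{i:\limsup_kx_i^k/G_k=\infty\}$, and let $I$ be its complement.

If $k$ and $x_i^k/G_k$ both exceed suitable thresholds, then $s_i^k\le\kappa$, by (6) and $s^k-\tilde s^k\to0$. In that case $x_i^{k+1}\ge(1-\kappa t_k)x_i^k$, and so $x_i^{k+1}/G_{k+1}\ge x_i^k/G_k$. For $i\in J$ the ratio is therefore eventually nondecreasing, and tends to infinity. Using (6) again, we obtain

$$
G_k/x_i^k\to0\ \text{ and }\ s_i^k\to0\quad(i\in J),\qquad x_i^k\le CG_k\quad(i\in I). \tag{7}
$$

Fix accumulation points $\bar x$ of $\{x^k\}$ and $\hat s$ of $\{s^k\}$. Then $\bar x_I=0$, $\hat s_J=0$ and $\hat s\in c+L^\perp$. Hence

$$
G_k=\hat s^T(x^k-\bar x)=\hat s_I^Tx_I^k. \tag{8}
$$

In particular $I\neq\emptyset$.

*Step 2: the reduced sequence.* Define subspaces of $\mathbb R^I$ by

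$$
K=\{h_I:h\in L\},\qquad L'=\{h\in K:e^Th=0\}.
$$

A vector lies in $K^\perp$ exactly when its extension by zeros lies in $L^\perp$. Also $L'^\perp=K^\perp+\mathbb Re$. Set

$$
p^k=\frac{x_I^k}{e^Tx_I^k},\qquad\pi_k=(p^k)^Ts_I^k,\qquad\sigma^k=s_I^k-\pi_ke .
$$

Since $x_I^k=(x^k-\bar x)_I$, we have $p^k\in K\setminus L'$. Thus $\dim L'<\dim L$.

By (7), every accumulation point of $\{s_I^k\}$ lies in $\hat s_I+K^\perp$. So there are vectors $\hat c^k\to\hat s_I$ with $s_I^k-\hat c^k\in K^\perp$, and then $\sigma^k\in\hat c^k+L'^\perp$. From $X_ks^k\in L$ we get $P_ks_I^k\in K$, where $P_k=\operatorname{diag}(p^k)$. Hence $P_k\sigma^k\in L'$. These two inclusions say that $\sigma^k=S(p^k)\hat c^k$, with $S$ now taken relative to $L'$.

Next, $e^Tx_I^{k+1}=(1-t_k\pi_k)\,e^Tx_I^k$, which gives $\theta\le1-t_k\pi_k\le C$. It follows that

$$
p^{k+1}=p^k-\frac{t_k}{1-t_k\pi_k}P_k\sigma^k,\qquad p^{k+1}\ge\frac\theta Cp^k .
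$$

The new steps are bounded and have infinite sum. Therefore $\{p^k\}$ is admissible for $(L',\hat s_I)$. The corresponding linear program is

$$
\text{minimize }\hat s_I^Tp\quad\text{subject to }p\in K,\ e^Tp=1,\ p\ge0. \tag{9}
$$

*Step 3: the limit.* By the induction hypothesis, $\hat s_I^Tp^k$ tends to the optimal value $\pi^*$ of (9), and $\sigma^k$ tends to the $1$-center $\sigma^*$ of its dual optimal face $D'$. By (7) and (8), $\hat s_I^Tp^k=G_k/e^Tx_I^k\ge1/C$, so $\pi^*>0$. Also $\pi_k=(p^k)^T\hat c^k\to\pi^*$. Thus

$$
s^k\to s^*,\qquad s_J^*=0,\qquad s_I^*=\sigma^*+\pi^*e>0 .
$$

Since $s^*\in c+L^\perp$ and $(s^*)^T\bar x=0$, the point $\bar x$ is optimal and $s^*\in D^*$. As $\bar x$ was arbitrary, (a) holds.

It remains to identify $s^*$. Let $s\in D^*$. From $s^Tx^k=G_k$ and (7) we get $s_J=0$, and so $s_I\in\hat s_I+K^\perp$. If $\bar p$ solves (9), then $s_I^T\bar p=\pi^*$. Hence $\min_{i\in I}s_i\le\pi^*$.

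If this inequality is strict, $s$ is lexicographically below $s^*$. If it is an equality, then $s_I-\pi^*e\in D'$. By induction, this vector either equals $\sigma^*$ or is lexicographically below it. So $s^*$ is the unique $1$-center. □

### 2.3 Convergence of the Generalized Primal Affine Scaling Algorithm

From here on, $\{x^k\}$, $\{y^k\}$ and $\{s^k\}$ are generated by GPAS under Assumptions 1–3. With $L=\ker A$, we have $s^k=S((x^k)^r)\nabla f(x^k)$. We must show that these cost vectors converge, although $\{x^k\}$ may not.

The next lemma follows [2, Proposition 2.2], with Lemma 2.1 in place of nondegeneracy.

**Lemma 2.5** *The sequences $\{x^k\}$ and $\{s^k\}$ are bounded, $\underline\alpha:=\inf_k\alpha_k>0$, $X_ks^k\to0$ and $x^{k+1}-x^k\to0$.*

*Proof.* Assumption 3 bounds $x^k$, and Lemma 2.1(a) then bounds $s^k$. As $r\ge1$, the numbers $\mu_k$ are bounded, so $\underline\alpha>0$.

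Let $(x^k,s^k)\to(\bar x,\bar s)$ along a subsequence, and put $\bar d=\bar X^r\bar s$. For $t\in[0,\underline\alpha]$ we have $f(\bar x)\le f(x^{k+1})\le f(x^k-td^k)$. In the limit, $f(\bar x)\le f(\bar x-t\bar d)$, whence $\nabla f(\bar x)^T\bar d\le0$. But $A\bar d=0$, so $\nabla f(\bar x)^T\bar d=\bar s^T\bar X^r\bar s$. Therefore $\bar X\bar s=0$.

This proves $X_ks^k\to0$. Then $d^k\to0$, and (1) gives the last assertion. □

**Lemma 2.6** *The sequence $\{\nabla f(x^k)\}$ converges.*

*Proof.* Let $\Omega$ be the set of accumulation points of $\{x^k\}$. The sequence is bounded and $x^{k+1}-x^k\to0$, so $\Omega$ is compact and connected.

Let $\bar x\in\Omega$ have support $B$. By Lemma 2.5, some $\bar s\in\nabla f(\bar x)+\operatorname{Im}A^T$ vanishes on $B$. Hence $\bar x$ minimizes $f$ on the affine set $\{x:Ax=b,\ x_i=0\text{ for }i\notin B\}$. By (M), $\nabla f(\bar x)$ is determined by $B$.

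The continuous map $\nabla f$ thus takes finitely many values on the connected set $\Omega$, and must be constant there. □

The main theorem can now be assembled.

**Theorem 2.7** *Let $f$ be convex and differentiable, and suppose that Assumptions 1–3 hold. For every $r\ge1$, $\beta>0$ and $\delta\in(0,1)$, GPAS has the following properties:*

(a) *$\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$;*

(b) *every accumulation point of $\{x^k\}$ solves (P), and $f(x^k)$ tends to the optimal value;*

(c) *$\{s^k\}$ converges to the $r$-center $s^*$ of the dual optimal face of (P), and $\{y^k\}$ converges to the solution $y^*$ of $A^Ty^*=c^*-s^*$.*

*Proof.* Part (a) is in Lemma 2.5. Let $c=\lim_k\nabla f(x^k)$, which exists by Lemma 2.6.

Suppose first that $\sum_kt_k=\infty$. By (1), $\{x^k\}$ is admissible for $(\ker A,c)$. By Propositions 2.3 and 2.4, each accumulation point $\bar x$ minimizes $c^Tx=\nabla f(\bar x)^Tx$ over the feasible set. So $\bar x$ solves (P) and $c=c^*$. The same propositions give $s^k\to s^*$.

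Suppose next that $\sum_kt_k<\infty$. By (1) and Lemma 2.5, $|\ln x_i^{k+1}-\ln x_i^k|\le Ct_k$. Hence $x^k\to\bar x>0$, and $X_ks^k\to0$ forces $s^k\to0$. Again $\bar x$ solves (P), and $D^*=\{0\}$.

In both cases, $y^k$ converges because $A^Ty^k=\nabla f(x^k)-s^k$ and $A$ has rank $m$. □

In particular, the dual limit does not depend on $x^0$, $\beta$ or $\delta$. Its support is the largest possible, namely $N$.

## 3 Convergence of the Whole Primal Sequence

### 3.1 Introduction

Theorem 2.7 gives convergence of $\{x^k\}$ when (P) has a single solution. For several solutions, a warning comes from Bolte and Pauwels [23]: steepest descent with an exact search over the whole line can fail to converge on a smooth convex function. GPAS searches a bounded interval, and the outcome depends on $r$ and on the smoothness of $f$.

We say that $\nabla f$ is *locally $\nu$-Hölder*, $0<\nu\le1$, if on each bounded set $\|\nabla f(x)-\nabla f(x')\|\le C\|x-x'\|^\nu$.

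### 3.2 Sufficient Conditions

We use a quasi-Fejér argument, as in [24], with the Bregman distance associated with the metric, as in [15]. Here the argument is applied only near an accumulation point.

**Proposition 3.1** *Suppose that Assumptions 1–3 hold, that $1\le r<2$, and that $\nabla f$ is locally $\nu$-Hölder with $\nu>1/3$. Then $\{x^k\}$ converges.*

*Proof.* Let $\Delta_k$ be $f(x^k)$ minus the optimal value. If some $\Delta_k=0$, then $x^k$ is an interior solution, $d^k=0$, and the sequence is constant from then on. So let $\Delta_k>0$ for all $k$.

Put $q_k=\nabla f(x^k)^Td^k=(s^k)^TX_k^rs^k$. This sequence is bounded, and $\|d^k\|^2\le Cq_k$. For $t\in[0,\underline\alpha]$,

$$
f(x^{k+1})\le f(x^k-td^k)\le f(x^k)-tq_k+Ct^{1+\nu}q_k^{(1+\nu)/2}.
$$

Let $\gamma=(1-\nu)/(2\nu)$, so that $0\le\gamma<1$. Taking for $t$ a small fixed multiple of $q_k^\gamma$, we obtain

$$
\Delta_k-\Delta_{k+1}\ge\kappa q_k^{1+\gamma}. \tag{10}
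$$

Fix an accumulation point $\bar x$, which is optimal by Theorem 2.7. For $x>0$ define

$$
V(x)=\sum_i\int_{\bar x_i}^{x_i}(\xi-\bar x_i)\,\xi^{-r}\,d\xi .
$$

Because $r<2$, the function $V$ is finite, and $V(x)\to0$ if and only if $x\to\bar x$. Since $\nabla V(x)=X^{-r}(x-\bar x)$,

$$
\nabla V(x^k)^Td^k=(x^k-\bar x)^Ts^k=(x^k-\bar x)^T\nabla f(x^k)\ge\Delta_k .
$$

Choose $\rho>0$ such that $V(x)\le\rho$ implies $x\ge\bar x/2$, and suppose that $V(x^k)\le\rho$. The terms of $V$ with $\bar x_i=0$ are concave, since $r\ge1$. By (1), the other terms have second derivatives bounded, uniformly in $k$, on the segment $[x^k,x^{k+1}]$. So, for a fixed constant $C_1$,

$$
V(x^{k+1})\le V(x^k)+\eta_k,\qquad\eta_k:=\max\{0,\ C_1t_k^2q_k-t_k\Delta_k\}. \tag{11}
$$

We claim that $\sum_k\eta_k<\infty$, the sum being over all $k$. If $\eta_k>0$, then $\Delta_k\le Cq_k$. Hence (10) gives

$$
\eta_k\le Cq_k\le C(\Delta_k-\Delta_{k+1})\Delta_k^{-\gamma}\le C\int_{\Delta_{k+1}}^{\Delta_k}\xi^{-\gamma}\,d\xi .
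$$

The claim follows from $\gamma<1$.

Given $\rho'\in(0,\rho)$, choose $k$ with $V(x^k)+\sum_{j\ge k}\eta_j\le\rho'$. Induction with (11) gives $V(x^j)\le\rho'$ for all $j\ge k$. Therefore $x^k\to\bar x$. □

### 3.3 Counterexamples

Both examples have $m=0$. Adding a variable constrained to equal $1$ turns them into nondegenerate problems with $m=1$ and the same iterates. They are built from one function of two variables. Let

$$
Q(v,z)=\max\{0,\sqrt{v^2+z^2}-1\}^2,\qquad\phi(v,z)=z^2(v^2-v\sin\ln|z|),\qquad\phi(v,0)=0 .
$$

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on the disc of radius $2$ about the origin, and equal to $0$ outside the disc of radius $3$. Set

$$
F=z^2+\varepsilon\chi\phi+Q .
$$

**Lemma 3.2** *For small $\varepsilon>0$, the following hold:*

(a) *$F$ is convex, has a Lipschitz gradient, and satisfies $F\ge z^2/2+Q$. Its minimum value is $0$, attained exactly on $[-1,1]\times\{0\}$.*

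(b) *On the disc of radius $2$, $|F_z|\le C|z|$ and $F_v=\varepsilon z^2(2v-\sin\ln|z|)+Q_v$.*

(c) *On the open unit disc, $|F-z^2|\le z^2/2$ and $|F_z-2z|\le|z|/2$. The Hessian is positive definite there when $z\neq0$.*

*Proof.* The function $\phi$ is $C^1$. On the disc of radius $3$, for $z\ne0$,

$$
|\phi|\le Cz^2,\qquad|\phi_z|+|\phi_{vz}|\le C|z|,\qquad|\phi_{zz}|\le C,\qquad\phi_{vv}=2z^2 .
$$

So the Hessian of $z^2+\varepsilon\phi$ has positive diagonal and determinant at least $\varepsilon z^2(4-C\varepsilon)>0$. The function $Q$ is convex. Outside the disc of radius $2$, the eigenvalues of its Hessian are at least $1$, so it dominates the Hessian of $\varepsilon\chi\phi$.

Thus $F$ is $C^1$, and its Hessian is bounded and positive semidefinite off the line $z=0$ and the unit circle. By continuity, $\nabla F$ is monotone and Lipschitz. The remaining statements follow from the displayed bounds, from $|Q_z|\le2|z|$, and from $Q=0$ on the unit disc. □

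We fix such an $\varepsilon$.

**Proposition 3.3** *Let $r\ge2$ and $f(x)=F(x_1-2,x_2)$. For all $\beta>0$, $\delta\in(0,1)$ and $x^0>0$, the GPAS iterates do not converge.*

*Proof.* Assumptions 1–3 hold. Write $x^k=(2+v_k,z_k)$, and suppose that $x^k$ converges. By Theorem 2.7, $z_k\to0$ and $v_k\to\bar v\in[-1,1]$. By Lemma 3.2(b) and $r\ge2$, for large $k$,

$$
|\ln z_{k+1}-\ln z_k|\le Ct_kz_k^r\le Ct_kz_k^2. \tag{12}
$$

Suppose $\bar v\ge0$. For large $k$ we have $v_k\ge-1/8$ and $Q_v(v_k,z_k)\ge0$. If also $\sin\ln z_k\le-1/2$, then $F_v(v_k,z_k)\ge\varepsilon z_k^2/4$, and (12) gives

$$
v_k-v_{k+1}=t_k(2+v_k)^rF_v(v_k,z_k)\ge\kappa|\ln z_{k+1}-\ln z_k| .
$$

Now $\ln z_k\to-\infty$, with increments tending to zero. So it crosses infinitely many of the intervals of length $2\pi/3$ on which $\sin\le-1/2$. During each late crossing, $v_k$ decreases by at least $\kappa$. This contradicts the convergence of $v_k$.

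If $\bar v<0$, the same argument applies with $\sin\ge1/2$ and the signs reversed. □

For the second example we prescribe the iterates and then interpolate. The next lemma belongs to the convex extension theory of [25, 26]. We prove it because we need its uniqueness statement.

**Lemma 3.4** *Let $(x^k,f_k,g^k)$ be a bounded sequence in $\mathbb R^n\times\mathbb R\times\mathbb R^n$. Suppose that the $g^k$ are distinct, nonzero and tend to $0$, and that for some $\eta>0$*

$$
f_j-f_k-(g^k)^T(x^j-x^k)\ge2\eta\|g^j-g^k\|^4\quad\text{for all }j,k. \tag{13}
$$

*Then there is a coercive convex $f:\mathbb R^n\to\mathbb R$ with a $1/3$-Hölder gradient such that $\nabla f(x)=g^k$ if and only if $x=x^k$.*

*Proof.* Put $\Phi_k(g)=g^Tx^k-f_k+\eta\|g-g^k\|^4$ and $\Phi=\sup_k\Phi_k$. The function $\Phi$ is finite and convex, with quartic growth. Its conjugate $f$ is therefore finite, convex and coercive, and $g\in\partial f(x)$ if and only if $x\in\partial\Phi(g)$.

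The parallelogram law gives $\|\frac{a+a'}2\|^4+\|\frac{a-a'}2\|^4\le\frac12(\|a\|^4+\|a'\|^4)$. Hence

$$
\Phi\Big(\frac{g+g'}2\Big)\le\frac{\Phi(g)+\Phi(g')}2-\frac\eta{16}\|g-g'\|^4 .
$$

If $x\in\partial\Phi(g)$ and $x'\in\partial\Phi(g')$, the two subgradient inequalities at the midpoint then give $(x-x')^T(g-g')\ge\frac\eta4\|g-g'\|^4$. So $\partial f$ is single-valued and $1/3$-Hölder.

By (13) with the indices exchanged, $\Phi_k(g^j)\le\Phi_j(g^j)-\eta\|g^j-g^k\|^4$. For fixed $j$, we have $\inf_{k\ne j}\|g^j-g^k\|>0$, and the $\Phi_k$ are uniformly Lipschitz near $g^j$. So $\Phi=\Phi_j$ near $g^j$, and $\partial\Phi(g^j)=\{x^j\}$. □

**Proposition 3.5** *For all $r\ge1$, $\beta>0$ and $\delta\in(0,1)$, there are a coercive convex $f:\mathbb R^3\to\mathbb R$ with a $1/3$-Hölder gradient and a positive starting point for which every line search of GPAS has a unique solution and the iterates do not converge.*

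*Proof.* Write $x=(2+v,1+z,1+w)$. Let $H_k(x)=F(v,z)$ for even $k$, and $H_k(x)=w^2$ for odd $k$. These two functions depend on disjoint sets of variables. Each is convex, has minimum $0$, and has a $\Lambda$-Lipschitz gradient for some $\Lambda$. By [27, Theorem 2.1.5], each satisfies

$$
H(x')-H(x)-\nabla H(x)^T(x'-x)\ge\frac{\|\nabla H(x')-\nabla H(x)\|^2}{2\Lambda},\qquad\|\nabla H(x)\|^2\le2\Lambda H(x). \tag{14}
$$

*Step 1: the points.* We start the numbering at a large even $k_0$. We construct points $x^k$ and steps $h_k\in[1/3,3]$ with

$$
|v_k|\le\frac12,\qquad H_k(x^k)=\frac1k,\qquad H_{k+1}(x^k)=\frac1{k+1},\qquad x^{k+1}=x^k-h_kX_k^r\nabla H_k(x^k). \tag{15}
$$

The first point is $(v,z,w)=(0,k_0^{-1/2},(k_0+1)^{-1/2})$. The first three conditions in (15) imply $z_k^2\le2/k$ and $w_k^2\le1/k$.

Let $k$ be even, and follow the ray $x^k-hX_k^r\nabla H_k(x^k)$. Along it, $w$ is constant and $z=(1-a_kh)z_k$. By Lemma 3.2(c), $a_k=(1+z_k)^rF_z(v_k,z_k)/z_k$ lies in $[1,3]$ if $k_0$ is large. Also

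$$
v=v_k-h(2+v_k)^r\varepsilon z_k^2\,(2v_k-\sin\ln|z_k|). \tag{16}
$$

For $h\le3$ and large $k_0$, this is a convex combination of $v_k$ and $\frac12\sin\ln|z_k|$. So $|v|\le1/2$.

At $h=1/a_k$ we have $H_k=0$. At $h=3/a_k$ we have $H_k\ge2z_k^2>1/k$. Hence some $h_k$ between these values gives $H_k=1/(k+2)$, and (15) continues.

For odd $k$ only $w$ moves, and the same argument applies with $a_k=2(1+w_k)^r$.

*Step 2: interpolation.* Put $\lambda=6\beta/\delta$, $f_k=\lambda/k$ and $g^k=\lambda\nabla H_k(x^k)$. These vectors are nonzero, and $\|g^k\|\le Ck^{-1/2}$ by (14).

They are also distinct. Indices of different parity give disjoint supports. For odd indices, the values $|w_k|$ differ. For even indices, the points $(v_k,z_k)$ differ, and $F$ is strictly convex on the segment joining any two of them, by Lemma 3.2(c).

Let $E$ be the left side of (13), and let $u=\nabla H_k(x^j)-\nabla H_k(x^k)$. By (14),

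$$
E\ge\lambda\Big(\frac1j-H_k(x^j)\Big)+\frac\lambda{2\Lambda}\|u\|^2 .
$$

If $j$ and $k$ have the same parity, the first term is zero and $g^j-g^k=\lambda u$. Otherwise, the first term is $\lambda/(j(j+1))$, and (14) gives

$$
\|g^j-g^k\|\le\lambda\big(\|\nabla H_j(x^j)\|+\|\nabla H_k(x^j)\|+\|u\|\big)\le C\big(j^{-1/2}+\|u\|\big).
$$

Since $u$ is bounded, $\|g^j-g^k\|^4\le CE$ in both cases. So (13) holds, and we take for $f$ the function given by Lemma 3.4.

*Step 3: the points are the iterates.* At $x^k$ the algorithm computes $d^k=X_k^rg^k$. By (15), $x^{k+1}=x^k-t_kd^k$ with $t_k=h_k/\lambda\le\delta/(2\beta)$. For large $k_0$ we have $\mu_k\le\beta$, so $t_k\le\alpha_k$.

The supports of $g^{k+1}$ and $d^k$ are disjoint, so $\nabla f(x^{k+1})^Td^k=0$. Hence $x^{k+1}$ minimizes $f$ on the whole search line. By (M), any other minimizer would have gradient $g^{k+1}$, which Lemma 3.4 excludes.

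*Step 4: nonconvergence.* For even $k$, Lemma 3.2(c) gives $2/(3k)\le z_k^2\le2/k$. Therefore $\big|\ln|z_k|+\frac12\ln k\big|<\pi/6$.

Suppose that $v_k\to\bar v\ge0$. For a large integer $l$, consider the even $k$ with $|\frac12\ln k-\frac\pi2-2\pi l|\le\frac\pi6$. For these indices, $\sin\ln|z_k|\le-1/2$ and $v_k\ge-1/8$. So (16) gives $v_k-v_{k+2}\ge\kappa/k$.

The sum of $1/k$ over these indices tends to $\pi/3$ as $l\to\infty$. Thus $v_k$ decreases by at least $\kappa$ over arbitrarily late blocks of iterations, a contradiction. If $\bar v<0$, replace $\pi/2$ by $-\pi/2$ and reverse the signs. □

The three propositions together give an exact classification.

**Theorem 3.6** *Fix $r\ge1$, $\nu\in(0,1]$, $\beta>0$ and $\delta\in(0,1)$. The following statements are equivalent:*

(a) *whenever $f$ is convex with a locally $\nu$-Hölder gradient and Assumptions 1–3 hold, the GPAS iterates converge to a solution of (P);*

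(b) *$r<2$ and $\nu>1/3$.*

*Proof.* Proposition 3.1 and Theorem 2.7 show that (b) implies (a). If $r\ge2$, Proposition 3.3 contradicts (a), since a Lipschitz gradient is locally $\nu$-Hölder for every $\nu\le1$. If $\nu\le1/3$, Proposition 3.5 contradicts (a), since a $1/3$-Hölder gradient is locally $\nu$-Hölder. □

## 4 Conclusions and Open Questions

For differentiable convex costs and under Assumptions 1–3, degeneracy does not prevent GPAS from solving (P), and the dual estimates always converge to the $r$-center. The primal iterates, by contrast, can oscillate near the solution set, for every $r$ and even on nondegenerate problems. The statement about accumulation points in Theorem 2.7 therefore cannot be replaced by convergence without further hypotheses. Theorem 3.6 identifies the hypotheses on $r$ and on the Hölder exponent that suffice.

The following questions are not addressed here:

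* whether Assumption 3 can be replaced by the mere existence of a solution;
* which structural conditions on $f$ restore convergence of the primal iterates when $r\ge2$;
* how the methods of Section 2 extend to the long-step case $\beta=0$ and to the dual algorithm of [2], where the steps $t_k$ need not be bounded.
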